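# A Digamma Law for the Shrinkage of Large Coefficients by the Adaptive LASSO in Cox's Model

Claude

*Autonomous unpublished manuscript*

## Summary

The adaptive LASSO is designed to leave large coefficients almost unshrunk. We ask how far it can do so in Cox's proportional hazards model with time-constant covariates. For every data set without tied failures, the ratios of the adaptive LASSO coefficients to the maximum partial likelihood coefficients have absolute sum at most $1/\lambda$, where $\lambda$ is the tuning parameter. For fixed regular models we give sharp lower bounds on the shrinkage that involve neither the covariate distribution nor the size of the coefficients. We then find the shrinkage exactly for $o(n)$ well-conditioned Gaussian covariates under independent censoring, when the signal diverges at a rate $o(n)$ and the $s$ nonzero coefficients stay away from zero. All of these coefficients are asymptotically multiplied by one factor $t$, the solution of $\psi(1)-\psi(t)=\lambda s/\rho$, where $\psi$ is the digamma function and $\rho$ is the probability of observing a failure. If in addition the dimension is $o(n/\log^2n)$ and the noise covariates number at least a power of $n$, some tuning attains the oracle property if and only if $s=o(\sqrt n/\log n)$.

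*Some key words:* Adaptive LASSO (ALASSO), Carleman's inequality, Digamma function, Oracle property, Partial likelihood, Strong signal.

## 1 Introduction

In the proportional hazards model (Cox, 1972), a subject with covariates $z\in\mathbb R^d$ has hazard function
$$h(\cdot\mid z)=h_0(\cdot)\exp(\beta_0'z),\tag{1}$$
with $h_0$ unspecified. When only $s$ components of $\beta_0$ are nonzero, they can be selected and estimated by penalizing the partial likelihood (Tibshirani, 1997; Fan & Li, 2002). The ALASSO of Zhang & Lu (2007), like that of Zou (2006) for linear regression, divides the $L_1$ penalty on each coefficient by an initial estimate of its size. For a fixed model, Zhang & Lu proved that it has the oracle property.

The purpose of the weights is to protect large coefficients. In linear regression with orthonormal design they do so. The least squares estimate $\tilde\beta_j$ is multiplied by $(1-\lambda/\tilde\beta_j^2)_+$, which tends to one as the coefficient grows and does not depend on the other coefficients. How much protection do the weights give in model (1), and to how many variables at once?

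Existing theory does not answer this question. The oracle results in diverging dimension of Cai et al. (2005) and Bradic, Fan & Jiang (2011, Condition 4) assume that the information matrix has a bounded inverse. For time-constant covariates, Theorem 2(i) below shows that this forces $\beta_0$ to have bounded Euclidean norm. It therefore excludes both large coefficients and a growing number of coefficients of fixed size. Huang et al. (2013) give upper bounds on the LASSO error in terms of compatibility factors, but no lower bounds. Zhang, Zhou & Ye (2022) obtain exact limits for the unpenalized estimator when $\beta_0'z$ has bounded variance.

We find that the protection in Cox's model is limited and is shared among the important variables. Under the Gaussian conditions of Section 4, the relative shrinkage is, to first order, $6\lambda s/(\pi^2\rho)$ in place of $\lambda/\beta_{j0}^2$. It grows with the number of important variables and does not decline with their size. The reason is that the partial likelihood holds only a bounded amount of information per subject about the overall scale of $\beta_0$, while each important variable pulls that scale down with the same force $\lambda$.

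Two ingredients have precedents. The constant $\pi^2/6$ is the information for the log shape parameter of a Weibull distribution with unknown scale, and Theorem 2(i) is in the spirit of the comparisons of partial and parametric likelihoods by Efron (1977) and Oakes (1977). The weak curvature of a likelihood along a strong signal is familiar in logistic regression (Kuchelmeister & van de Geer, 2024; Chardon, Lerasle & Mourtada, 2024). To our knowledge, the shrinkage bounds, the digamma law and the threshold given here are new.

## 2 Shrinkage Under Penalized Partial Likelihood

Subject $i=1,\dots,n$ has failure time $T_i$, censoring time $C_i$ and time-constant covariates $z_i$. We observe $z_i$, $\tilde T_i=\min(T_i,C_i)$ and $\delta_i=1(T_i\le C_i)$. Failure times are untied. Define
$$p_{ik}(\beta)=\frac{1(\tilde T_k\ge\tilde T_i)e^{\beta'z_k}}{\sum_{k'}1(\tilde T_{k'}\ge\tilde T_i)e^{\beta'z_{k'}}},\qquad l_n(\beta)=\sum_{i=1}^n\delta_i\log p_{ii}(\beta),\qquad L=-\frac{l_n}n .$$
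Whenever $l_n$ has a unique maximizer $\tilde\beta$, the ALASSO estimator $\hat\beta=\hat\beta(\lambda)$ is the minimizer of
$$L(\beta)+\lambda J(\beta),\qquad J(\beta)=\sum_{j=1}^d|\beta_j|/|\tilde\beta_j| .\tag{2}$$
A coordinate with $\tilde\beta_j=0$ is held at zero and omitted from $J$.

We measure protection by the *retention* $R(\lambda)=J\{\hat\beta(\lambda)\}$, which is nonincreasing in $\lambda$. A variable contributes one if it is unshrunk and zero if it is dropped. Zhang & Lu's comparison of the ALASSO with best subset selection rests on $R(\lambda)$ being close to $s$.

Let the first $s\ge1$ components of $\beta_0$ be the nonzero ones, and split any vector accordingly into $\beta^{(1)}$ and $\beta^{(2)}$. Write $|\cdot|$ for the Euclidean norm and $H_0$ for the cumulative baseline hazard. For $u\ge0$ define $t(u)\in(0,1]$ by
$$\psi(1)-\psi\{t(u)\}=u,\qquad\psi=\Gamma'/\Gamma.\tag{3}$$
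Then $t(u)=1-6u/\pi^2+O(u^2)$ as $u\to0$, and $u\,t(u)\to1$ as $u\to\infty$.

## 3 Bounds for General Covariates

The first result needs no model and holds in any dimension.

**Theorem 1. (Retention bound)** *Consider any data set with $D$ untied failures. For every $\beta$,*
$$\beta'\nabla l_n(\beta)\le D+(n-D)/e .\tag{4}$$
*If $\tilde\beta$ exists and is unique, then for every $\lambda>0$:*

*(i) $R(\lambda)\le1/\lambda$;*

*(ii) $\sup_{x\ge1}l_n(x\hat\beta)-l_n(\hat\beta)\ge n\lambda^2R(\lambda)^2/\{2(2+\log n)^2\}$.*

Thus at most $2/\lambda$ coefficients can keep half their size, however strong the effects are. By (ii), the ALASSO can be within bounded deviance of the refitted selected model only if $\sqrt n\lambda R(\lambda)=O(\log n)$. In orthonormal linear regression, by contrast, $R(\lambda)$ tends to $d$ as all the coefficients grow.

Next consider independent observations from a fixed model (1). We call the model *regular* if:

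- $T$ and $C$ are independent given $z$, and $Ee^{\beta'z}<\infty$ for all $\beta$;
- follow-up ends at time 1, with $P(\tilde T=1)>0$;
- the information matrix $I(\beta_0)$ is positive definite.

These assumptions imply the conditions of Andersen & Gill (1982). When $\sqrt n\lambda_n\to\lambda_0<\infty$ and $n\lambda_n\to\infty$, Zhang & Lu (2007, Theorem 2) show that $\sqrt n(\hat\beta^{(1)}-\beta_0^{(1)})$ is asymptotically normal with mean $\mu=-\lambda_0I_1^{-1}b_1$. Here $I_1$ is the leading $s\times s$ block of $I(\beta_0)$ and $b_1=(1/\beta_{10},\dots,1/\beta_{s0})'$.

**Theorem 2. (Unavoidable shrinkage)** *In every regular model:*

*(i) $\beta_0'I(\beta_0)\beta_0\le\pi^2/6$, and hence $s^{-1}\sum_{j\le s}\mu_j/\beta_{j0}\le-6\lambda_0s/\pi^2$;*

*(ii) for each fixed $\lambda>0$,*
$$\int_0^\lambda R(x)\,dx\le\int_0^\lambda s\,t(sx)\,dx+o_p(1).$$

## 4 Theoretical Properties Under Strong Signals

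The observations remain independent and identically distributed, but the whole model may now depend on $n$. We assume the following for a constant $\kappa>0$.

- **(C1)** $z_i\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[\kappa,1/\kappa]$, and $d=o(n)$.
- **(C2)** $H_0$ is an increasing bijection of $[0,\infty)$, $C_i$ is independent of $(T_i,z_i)$, and $P(\delta_i=1)\to\rho>0$.
- **(C3)** $\beta_{\min}=\min_{j\le s}|\beta_{j0}|\ge\kappa$, $\;s\beta_{\min}^2\to\infty$, and $|\beta_0|=o(n)$.

Condition (C3) covers a few growing coefficients as well as a growing number of coefficients of fixed size.

**Theorem 3. (Digamma law)** *Assume (C1)–(C3) and $\lambda_ns/\rho\to u\in[0,\infty)$. Then $\tilde\beta$ exists with probability tending to 1, and $\max_{j\le s}|\tilde\beta_j/\beta_{j0}-1|\to0$ in probability. Moreover:*

*(i) (Common shrinkage) $\max_{j\le s}|\hat\beta_j/\beta_{j0}-t(u)|\to0$ and $|\hat\beta^{(2)}|\to0$ in probability;*

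*(ii) (Sparsity) if also $s\log n=o(\sqrt n)$ and $n\lambda_n/\log n\to\infty$, then $P(\hat\beta^{(2)}=0)\to1$.*

The factor $t(u)$ does not depend on $\Sigma$, on the baseline hazard or on the values of the coefficients. Censoring enters only through $\rho$.

Theorem 3 also shows that the earlier bounds are sharp. With $\rho=1$ it gives $R(\lambda_n)\ge s\{t(u)-o_p(1)\}$. Since $u\,t(u)\to1$, the constant in Theorem 1(i) cannot be lowered. With $d$ fixed, the signal may grow arbitrarily slowly through regular models whose censoring probability tends to zero. A diagonal argument then shows that the right side of Theorem 2(ii) cannot be lowered either. The same argument, applied to Lemma 2 below, shows this for the constant $\pi^2/6$.

Let $\beta^\circ$ be the oracle estimator, which maximizes $l_n$ subject to $\beta^{(2)}=0$. Let $\bar\beta$ minimize (2) under the same constraint, so that $\hat\beta=\bar\beta$ whenever $\hat\beta^{(2)}=0$. We say that $\hat\beta$ has the *oracle property* if
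$$P(\hat\beta^{(2)}=0)\to1,\qquad\sqrt n\max_{j\le s}\frac{|\hat\beta_j-\beta_j^\circ|}{|\beta_{j0}|}\to0\ \text{ in probability}.\tag{5}$$
For bounded coefficients, the second requirement is the usual agreement with the oracle up to $o_p(n^{-1/2})$.

**Theorem 4. (Oracle threshold)** *Assume (C1)–(C3) and $d\log^2n=o(n)$.*

*(i) If $\lambda_n>0$ and $\lambda_ns\log n\to0$, then uniformly in $j\le s$,*
$$\frac{\bar\beta_j-\beta^\circ_j}{\beta_{j0}}=-\frac{6\lambda_ns}{\pi^2\rho}\{1+o_p(1)\}.$$

*(ii) Suppose also that $d-s\ge n^\kappa$. If $s\log n=o(\sqrt n)$, then (5) holds whenever $n\lambda_n/\log n\to\infty$ and $\sqrt n\lambda_ns\to0$, and such $\lambda_n$ exist. Otherwise (5) fails for every choice of tuning parameter, including data-dependent choices.*

The proofs of Theorems 1–4 are in the Appendix. Theorems 3(i) and 4(i) use only one property of the weights, namely that $\tilde\beta_j/\beta_{j0}\to1$ uniformly in $j\le s$. Both remain true if $\beta_0$ itself supplies the weights, so a more accurate initial estimator does not remove the shrinkage.

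## 5 Numerical Illustration

Table 1 evaluates the limit (3); it does not report simulations.

**Table 1.** The limiting shrinkage factor.

| $u=\lambda s/\rho$ | 0.178 | 0.509 | 1.386 | 3.650 | 9.847 |
|---|---|---|---|---|---|
| $t(u)$ | 0.90 | 0.75 | 0.50 | 0.25 | 0.10 |
| $u\,t(u)$ | 0.16 | 0.38 | 0.69 | 0.91 | 0.98 |

Every important coefficient is halved at $u=2\log2$. As an example, take 100 coefficients equal to 0.7, $\lambda=0.02$ and no censoring. The orthonormal linear formula gives a factor of 0.96, whereas $t(2)\approx0.40$. Doubling the coefficients raises the first figure to 0.99 and leaves the second unchanged.

## 6 Discussion

The weights $1/|\tilde\beta_j|$ reduce the penalty on a large coefficient, but in Cox's model the information about the scale of the coefficients falls as they grow. In the setting of Theorem 3 the resulting error is, to first order, a common factor. Ratios of the important coefficients are therefore still estimated consistently, while log hazard ratios are understated. When Theorem 3(ii) applies, refitting the selected model returns the oracle estimator with probability tending to one.

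The exact results use Gaussian covariates and independent censoring. For general covariates we have proved the digamma bound only in the integrated form of Theorem 2(ii), and we do not know whether it holds for each $\lambda$ separately. None of the results is claimed for time-dependent covariates.

## Appendix

Write $\eta_i=\beta_0'z_i$. Realize $T_i$ as the first time at which $e^{\eta_i}H_0$ reaches $\xi_i$, a unit exponential variable independent of $(z_i,C_i)$. Recall that $E\log\xi=\psi(1)$ and $\operatorname{var}(\log\xi)=\psi'(1)=\pi^2/6$. Put
$$K(t)=\log\Gamma(t)-(t-1)\psi(1),\qquad\langle U_i\rangle=n^{-1}\sum_i\delta_iU_i .$$
Let $p_i(\beta)$ be the probability vector with entries $p_{ik}(\beta)$. Let $V(p)$ be the variance of $\log p_k$ when $k$ is drawn from $p$. Then
$$\hat\beta'\nabla l_n(\hat\beta)=n\lambda R(\lambda),\qquad\frac{d^2}{dx^2}L(x\beta)=x^{-2}\langle V\{p_i(x\beta)\}\rangle.\tag{A1}$$
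The first identity holds because $L(x\hat\beta)+\lambda xR(\lambda)$ is minimized over $x>0$ at $x=1$. Positive constants $c$ and $C$ may change from line to line.

### A.1 Proof of Theorem 1

We adapt the telescoping proof of Carleman's inequality due to Redheffer (1967). Order the subjects by observed time, putting a failure before any censoring tied with it. In this paragraph let $p_i$ be proportional to $e^{\beta'z_k}$ on $k\ge i$, which agrees with the earlier definition when $\delta_i=1$.

Put $P_i=\exp(-\sum_kp_{ik}\log p_{ik})$ and $P_{n+1}=0$. Differentiation gives
$$\beta'\nabla l_n(\beta)=\sum_i\delta_i\log(p_{ii}P_i).$$
For $i<n$, the chain rule for entropy and the weighted arithmetic–geometric mean inequality give
$$(1+\delta_ip_{ii})P_i\le e^{\delta_ip_{ii}}P_i=\Big(\frac{e^{\delta_i}}{p_{ii}}\Big)^{p_{ii}}\Big(\frac{P_{i+1}}{1-p_{ii}}\Big)^{1-p_{ii}}\le e^{\delta_i}+P_{i+1}.$$
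The outer inequality also holds for $i=n$. Summing over $i$ yields $\sum_i\delta_ip_{ii}P_i\le eD+n-D$. Since $\log x\le x/e$, this proves (4), and (i) follows from (A1).

For any probability vector on at most $n$ points, the indices with $-\log p_k>\log n+x$ have total mass at most $e^{-x}$. Hence $V(p)\le E(\log n+\xi)^2\le(2+\log n)^2$. By (A1), for $x\ge1$,
$$l_n(x\hat\beta)-l_n(\hat\beta)\ge n\lambda R(\lambda)(x-1)-n(2+\log n)^2(x-1)^2/2 .$$
Maximizing over $x$ proves (ii). ∎

### A.2 Proof of Theorem 2

Given a failure at a certain time, $z$ has the law of the covariates at risk, tilted by $e^\eta$. On $\{\delta=1\}$ we have $\eta=\log\xi-\log H_0(\tilde T)$. Therefore
$$\beta_0'I(\beta_0)\beta_0=E\{\delta\operatorname{var}(\eta\mid\tilde T,\delta)\}=E\{\delta\operatorname{var}(\log\xi\mid\tilde T,\delta)\}\le\pi^2/6 .$$
Since $b_1'\beta_0^{(1)}=s$, the Cauchy–Schwarz inequality gives $b_1'I_1^{-1}b_1\ge6s^2/\pi^2$. This proves (i).

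Fix $t\in(0,1]$ and put $U=\xi^{t-1}$. By Andersen & Gill (1982, Lemma 3.1 and Theorem 4.1), $\tilde\beta$ is consistent, $L(\tilde\beta)-L(\beta_0)\to0$, and $L(t\beta_0)-L(\beta_0)$ converges in probability to
$$E\big[\delta\{(1-t)\eta+\log E(e^{(t-1)\eta}\mid\tilde T,\delta)\}\big]=E\big[\delta\{\log E(U\mid\tilde T,\delta)-E(\log U\mid\tilde T,\delta)\}\big].$$
The last expression in braces is nonnegative. Dropping the factor $\delta$ and applying Jensen's inequality bounds the limit by $\log EU-E\log U=K(t)$.

The minimum of (2) is continuous and concave in $\lambda$, with supergradient $R(\lambda)$. Comparing it with the value at $t\beta_0$ gives
$$\int_0^\lambda R(x)\,dx=\min_\beta\{L(\beta)+\lambda J(\beta)\}-L(\tilde\beta)\le K(t)+\lambda st+o_p(1).$$
Take $t=t(\lambda s)$. Since $K'\{t(u)\}=-u$, we have $K\{t(u)\}+u\,t(u)=\int_0^ut(x)\,dx$, and (ii) follows. ∎

### A.3 Two lemmas for the Gaussian model

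Assume (C1)–(C3) from now on. Then $\sigma=(\beta_0'\Sigma\beta_0)^{1/2}$ satisfies $\sigma\to\infty$ and $\sigma=o(n)$. Limits are in probability. Define
$$\Lambda_k(\beta)=\sum_i\delta_ip_{ik}(\beta),\qquad r_k(\beta)=\delta_k-\Lambda_k(\beta),$$
so that $\nabla l_n(\beta)=\sum_kr_k(\beta)z_k$. Let $\zeta_t,\zeta_t^*$ be independent variables with density $e^{tx-e^x}/\Gamma(t)$. Their variance is $\psi'(t)$.

**Lemma 1.** *Fix $t>0$.*

*(a) For bounded continuous $\chi$,*
$$\Big\langle\sum_{k\ne k'}p_{ik}(t\beta_0)p_{ik'}(t\beta_0)\chi(\eta_k-\eta_{k'})\Big\rangle\to\rho E\chi(\zeta_t-\zeta_t^*).$$

*(b) $L(t\beta_0)-L(\beta_0)\to\rho K(t)$ and $\beta_0'\nabla L(t\beta_0)\to\rho\{\psi(t)-\psi(1)\}$.*

*(c) $\langle V\{p_i(\beta_0)\}\rangle\le\rho\pi^2/6+o_p(1)$ and $\beta_0'\nabla L(\beta_0)=O_p(n^{-1/2})$.*

*(d) $n^{-1}\sum_k|r_k(\beta_0)|\ge\rho/e-o_p(1)$.*

*(e) If $t\le1$, then $|\Lambda(t\beta_0)|^2=O_p(n)$.*

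*Proof.* Use the time scale $\tau=\log H_0$, on which subject $i$ fails at $\tau_i=\log\xi_i-\eta_i$. Let $Y_k(\tau)$ be the at-risk indicator and let $G(\tau)=P\{\log H_0(C_1)\ge\tau\}$. With $\phi$ the standard normal density, define
$$S_t[f](\tau)=\sum_kY_k(\tau)e^{t(\eta_k+\tau)}f(\eta_k+\tau,\xi_k),\qquad S_t=S_t[1],\qquad m(\tau)=\frac n\sigma G(\tau)\phi(\tau/\sigma).$$
We claim that, for bounded measurable $f$, on the event $\{\delta_1=1\}$,
$$S_t[f](\tau_1)/m(\tau_1)\to\int e^{tx}E\{f(x,\xi)1(\xi\ge e^x)\}\,dx.\tag{A2}$$

Since $P(\delta_1=1\mid\tau_1)=G(\tau_1)$, we may restrict attention to $|\tau_1|\le A\sigma$ and $G(\tau_1)\ge1/A$. The probability lost is small when $A$ is large. On this range $m(\tau_1)\to\infty$ uniformly, so the term $k=1$ is negligible.

Condition on subject 1. The mean of the sum of the other terms, divided by $m(\tau_1)(n-1)/n$, is the integral in (A2) with the extra factor $\phi\{(x-\tau_1)/\sigma\}/\phi(\tau_1/\sigma)$. This factor is at most $e^{A^2/2}$. For each $x$ it tends to one, uniformly in $\tau_1$. The same calculation with $2t$ shows that the variance of the sum is $O\{m(\tau_1)\}$. Chebyshev's inequality proves (A2).

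It follows that the law of $\eta_k+\tau_1$ under $p_1(t\beta_0)$ converges weakly to that of $\zeta_t$, and that $\sum_kp_{1k}(t\beta_0)^2=S_{2t}/S_t^2\to0$. Exchangeability of the subjects gives (a).

Subject $k$ has intensity $Y_k(\tau)e^{\eta_k+\tau}$, and the total intensity is $S_1(\tau)$. For a nonnegative function $f$ of one variable, compensation therefore gives
$$E\Big\{\delta_1\sum_kp_{1k}(\beta_0)f(\eta_k+\tau_1)\Big\}=E\{\delta_1f(\log\xi_1)\}\le Ef(\log\xi).\tag{A3}$$
Suppose $E|f(\log\xi)|<\infty$. Apply (A2) to a truncation of $f$ and (A3) to the remainder. This shows that, on $\{\delta_1=1\}$, the sum in (A3) converges in $L_1$ to $Ef(\log\xi)$. In particular $E\{\delta_1f(\log\xi_1)\}\to\rho Ef(\log\xi)$, and so $\langle f(\log\xi_i)\rangle\to\rho Ef(\log\xi)$.

For (b), write
$$L(t\beta_0)-L(\beta_0)=\big\langle(1-t)\log\xi_i+\log\{S_t(\tau_i)/S_1(\tau_i)\}\big\rangle.$$
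By (A2), $S_t/S_1\to\Gamma(t)$. By Jensen's inequality, $|\log(S_t/S_1)|$ is at most the sum in (A3) with $f(x)=e^{(t-1)x}+|(t-1)x|$, so it is uniformly integrable. This gives the first limit. The second follows by convexity in $t$.

For (c), use $f(x)=\{x-\psi(1)\}^2$. By (A3), the martingale $\beta_0'\nabla l_n(\beta_0)$ has variance $nE\langle V\{p_i(\beta_0)\}\rangle\le n\pi^2/6$.

For (d), (A2) with $f=1(\xi\le1)$ gives
$$n^{-1}\sum_kr_k(\beta_0)1(\xi_k\le1)\to\rho(1-1/e)-\rho(1-2/e)=\rho/e .$$

For (e), $\Lambda_k(t\beta_0)$ has compensator $\Lambda_k^*=\int Y_ke^{t(\eta_k+\tau)}(S_1/S_t)\,d\tau$, and $E|\Lambda(t\beta_0)-\Lambda^*|^2\le n$. Since $\int e^{tx}(1+e^{tx})^{-2}dx=1/t$, the Cauchy–Schwarz inequality gives
$$|\Lambda^*|^2\le\frac2t\int(S_t+S_{3t})(S_1/S_t)^2\,d\tau\le\frac2t\int(S_{2-t}+S_{2+t})\,d\tau .$$
The last step uses the convexity of $a\mapsto\log S_a$, together with the facts that $(2-t,t)$ majorizes $(1,1)$ and $(2+t,t,t)$ majorizes $(3t,1,1)$. Finally, $E\int S_a\,d\tau\le nE\xi^a/a=n\Gamma(a)$. ∎

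Choose a $d\times(d-1)$ matrix $M$ with $M'\Sigma M$ equal to the identity and $M'\Sigma\beta_0=0$. Write any vector as $\Delta=a\beta_0+Mv$, and set $\|\Delta\|^2=a^2+|v|^2$. The matrix $W$ with rows $z_k'M$ is standard Gaussian and independent of $\mathcal F=\sigma(\eta_k,\xi_k,C_k:k\le n)$. Since $|Mv|\le\kappa^{-1/2}|v|$,
$$\max_{j\le s}\Big|\frac{\Delta_j}{\beta_{j0}}-a\Big|+|\Delta^{(2)}|\le C|v|,\qquad\frac1s\sum_{j\le s}\Big|\frac{\Delta_j}{\beta_{j0}}-a\Big|\le\frac{C|v|}{\sqrt s\,\beta_{\min}}=o(1)|v|.\tag{A4}$$
With KL denoting the Kullback–Leibler divergence, define
$$B_t(\beta)=L(\beta)-L(t\beta_0)-\nabla L(t\beta_0)'(\beta-t\beta_0)=\big\langle\mathrm{KL}\{p_i(t\beta_0),p_i(\beta)\}\big\rangle .$$

**Lemma 2.** *Fix $t\in(0,1]$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, with probability tending to 1,*
$$\Delta'\nabla^2L(\beta)\Delta\ge(1-\varepsilon)\rho\{\psi'(t)a^2+|v|^2\}$$
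*for all $\Delta$ and all $\beta$ in the convex set $\{B_t\le c\}$.*

*Proof.* Take $\|\Delta\|=1$ and $\chi(x)=\min(x^2,A)/2$. The quadratic form is at least
$$F(\beta,\Delta)=\Big\langle\sum_{k,k'}p_{ik}(\beta)p_{ik'}(\beta)\chi\{\Delta'(z_k-z_{k'})\}\Big\rangle .$$
By Pinsker's inequality, $|F(\beta,\Delta)-F(t\beta_0,\Delta)|\le AB_t(\beta)^{1/2}$. Let $N$ be an independent standard normal variable. As $A\to\infty$,
$$F_0(\Delta)=\rho E\chi\{a(\zeta_t-\zeta_t^*)+\sqrt2|v|N\}$$
tends to $\rho\{\psi'(t)a^2+|v|^2\}$, uniformly in $\Delta$. It therefore suffices to show that, for fixed $A$, $F(t\beta_0,\Delta)-F_0(\Delta)\to0$ uniformly in $\Delta$.

The conditional mean of $F(t\beta_0,\Delta)$ given $\mathcal F$ depends only on $(a,|v|)$. By Lemma 1(a) and equicontinuity, it converges uniformly to $F_0(\Delta)$.

Put $\Lambda=\Lambda(t\beta_0)$. As a function of $W$, $F(t\beta_0,\Delta)$ is Lipschitz with constant $2\sqrt A|\Lambda|/n$. By Gaussian concentration, its conditional probability of deviating from its mean by more than $x$ is at most $2\exp\{-x^2n^2/(8A|\Lambda|^2)\}$. A net of fixed mesh $\gamma<1$ on the unit sphere needs at most $(3/\gamma)^d=e^{o(n)}$ points. Lemma 1(e) thus gives uniform convergence on the net.

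Moving from the net to a point within distance $\gamma$ changes $F(t\beta_0,\Delta)$ by at most
$$\frac{2\sqrt A\,\gamma\,|\Lambda|\,\|W\|_{\rm op}}n+\Big\langle\sum_{k,k'}p_{ik}(t\beta_0)p_{ik'}(t\beta_0)\min\big(A,\sqrt A\gamma|\eta_k-\eta_{k'}|\big)\Big\rangle .$$
The first term is $\gamma O_p(1)$, because $\|W\|_{\rm op}=O_p(\sqrt n)$. By Lemma 1(a), the limit of the second term vanishes as $\gamma\to0$. ∎

### A.4 Proof of Theorem 3

Lemma 2, Taylor's formula and convexity along rays show that, with probability tending to 1, $B_t(t\beta_0+\Delta)\ge c\min(\|\Delta\|^2,\|\Delta\|)$ for all $\Delta$. Hence, for any $\gamma_n=o_p(1)$,
$$B_t(\beta)\le\gamma_n\|\beta-t\beta_0\|\quad\text{implies}\quad\|\beta-t\beta_0\|=O_p(\gamma_n),\quad B_t(\beta)=O_p(\gamma_n^2).\tag{A5}$$
Conditioning on $\mathcal F$ and using Lemma 1(e) gives, for $t\le1$,
$$|M'\nabla L(t\beta_0)|=|W'r(t\beta_0)|/n=O_p\{(d/n)^{1/2}\}.\tag{A6}$$

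Take $t=1$ and use Lemma 1(c). With probability tending to 1, $L$ is coercive. It is also strictly convex, because the null space of its Hessian does not depend on $\beta$. So $\tilde\beta$ exists, and (A5) gives $\|\tilde\beta-\beta_0\|=O_p\{(d/n)^{1/2}\}$. When $\Delta^{(2)}=0$, the vector $v$ lies in a fixed subspace of dimension $s-1$. The same argument therefore gives $\|\beta^\circ-\beta_0\|^2+B_1(\beta^\circ)=O_p(s/n)$.

By (A4), $\tilde\beta_j/\beta_{j0}\to1$ uniformly in $j\le s$. Define $g_j=\operatorname{sign}(\beta_{j0})/|\tilde\beta_j|$ for $j\le s$, and $g^{(2)}=0$. Again by (A4), uniformly in $\Delta$,
$$g'\Delta=s\{a+o_p(1)\|\Delta\|\}.\tag{A7}$$

*(i) Common shrinkage.* Let $t=t(u)$ and $\Delta=\hat\beta-t\beta_0$. We have $J(\beta)\ge g'\beta$, with equality at $t\beta_0$. Optimality of $\hat\beta$ gives
$$B_t(\hat\beta)\le-\{\nabla L(t\beta_0)+\lambda_ng\}'\Delta .$$
By Lemma 1(b), (A6) and (A7), the right side equals $a(\rho u-\lambda_ns)+o_p(1)\|\Delta\|=o_p(1)\|\Delta\|$. Thus $\|\Delta\|\to0$ by (A5), and (i) follows from (A4).

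*(ii) Sparsity.* Put $Q=2\{l_n(\beta^\circ)-l_n(\bar\beta)\}$ and $\omega=\rho\pi^2/6$. We first show that $Q=O_p(n\lambda_n^2s^2)$. If $u>0$, this follows from $Q\le2n\lambda_nJ(\beta^\circ)=O_p(n\lambda_ns)$.

If $u=0$, the argument for (i), applied within the true model, gives
$$\|\bar\beta-\beta_0\|^2+B_1(\bar\beta)=O_p(s/n+\lambda_n^2s^2).\tag{A8}$$
With probability tending to 1, $\bar\beta^{(1)}$ then has the correct signs, so $\nabla L(\bar\beta)$ equals $-\lambda_ng$ in its first $s$ coordinates. Write $\beta^\circ-\bar\beta=\Delta=a\beta_0+Mv$. Lemma 2 applies on the segment joining $\bar\beta$ and $\beta^\circ$, and gives
$$0\le\frac Q{2n}\le\lambda_ns\{a+o_p(1)\|\Delta\|\}-\frac{1-\varepsilon}2(\omega a^2+\rho|v|^2).\tag{A9}$$
Hence $\|\Delta\|=O_p(\lambda_ns)$ and $Q=O_p(n\lambda_n^2s^2)$. Note that (A8) and (A9) require only (C1)–(C3) and $\lambda_ns\to0$.

By the rotational invariance of $W$, the $v$-component of $\tilde\beta$ has a uniformly distributed direction. Its length is $O_p\{(d/n)^{1/2}\}$, so
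$$\max_{j>s}|\tilde\beta_j|=O_p\{(\log n/n)^{1/2}\}.$$
Also $\sum_i\delta_i\mathrm{KL}\{p_i(\beta^\circ),p_i(\bar\beta)\}=Q/2$. Pinsker's inequality then gives $|\partial_jl_n(\bar\beta)-\partial_jl_n(\beta^\circ)|\le(nQ)^{1/2}\max_k|z_{kj}|$. Therefore, simultaneously for all values of $\lambda$,
$$\max_{j>s}|\tilde\beta_j|\,|\partial_jl_n(\bar\beta)-\partial_jl_n(\beta^\circ)|\le O_p(\log n)\,Q^{1/2}.\tag{A10}$$

Let $q=d-s$. Write the noise columns of the design matrix as $Z^{(2)}=Z^{(1)}\Theta+X\Omega^{1/2}$. Here $X$ is an $n\times q$ standard Gaussian matrix independent of $Z^{(1)}$ and the outcomes, and the eigenvalues of $\Omega$ lie in $[\kappa,1/\kappa]$. Put $r^\circ=r(\beta^\circ)$. Since $r^\circ$ is orthogonal to the columns of $Z^{(1)}$,
$$\{\nabla l_n(\beta^\circ)\}^{(2)}=\Omega^{1/2}X'r^\circ.\tag{A11}$$
The triangle inequality and the bound of squared Hellinger distance by KL give, for any $\beta$ and $\beta^*$,
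$$\sum_k\{\Lambda_k(\beta)^{1/2}-\Lambda_k(\beta^*)^{1/2}\}^2\le\sum_i\delta_i\mathrm{KL}\{p_i(\beta),p_i(\beta^*)\}.\tag{A12}$$
Consequently $|\Lambda(\beta^\circ)|\le2|\Lambda(\beta_0)|+2nB_1(\beta^\circ)=O_p(\sqrt n+s)$. Under the assumptions of (ii), $|r^\circ|=O_p(\sqrt n)$, and (A11) gives $\max_{j>s}|\partial_jl_n(\beta^\circ)|=O_p\{(n\log n)^{1/2}\}$. Together with (A10),
$$\max_{j>s}|\tilde\beta_j\,\partial_jl_n(\bar\beta)|=O_p(\log n+\sqrt n\lambda_ns\log n)=o_p(n\lambda_n).$$
So $\bar\beta$ satisfies the optimality conditions for (2) with probability tending to 1. ∎

### A.5 Proof of Theorem 4

*(i) The expansion.* We complement (A9) by a lower bound on $Q$. For probability vectors $p,p^*$ on at most $n$ points,
$$V(p^*)^{1/2}\le V(p)^{1/2}+C\log n\,\big(|\sqrt{p^*}-\sqrt p\,|+1/n\big).\tag{A13}$$
To see this, let $\ell=\sum_kp_k\log p_k\in[-\log n,0]$ and $f(x)=x(2\log x-\ell)$. Then $V(p)=\sum_kf(\sqrt{p_k})^2$ and $V(p^*)\le\sum_kf(\sqrt{p_k^*})^2$. Further, $|f'|\le C\log n$ on $[n^{-2},1]$ and $|f|\le Cn^{-2}\log n$ on $[0,n^{-2}]$. Minkowski's inequality gives (A13).

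By (A8) and the assumptions, $B_1(\bar\beta)\log^2n\to0$. Hence (A13) and Lemma 1(c) give $\langle V\{p_i(\bar\beta)\}\rangle\le\omega+o_p(1)$.

For $x\ge1$, any probability vector on at most $n$ points satisfies $\sum_kp_k^x\ge n^{1-x}$. It follows that $p_{ik}(x\bar\beta)\le n^{x-1}p_{ik}(\bar\beta)$. On the interval $1\le x\le x_n=1+\lambda_ns/\omega$ we have $n^{x-1}\to1$, so the second derivative of $L(x\bar\beta)$ is at most $\omega+o_p(1)$ there. Its first derivative at $x=1$ is $-\lambda_nJ(\bar\beta)=-\lambda_ns\{1+o_p(1)\}$. Therefore
$$\frac Q{2n}\ge L(\bar\beta)-L(x_n\bar\beta)\ge\frac{\lambda_n^2s^2}{2\omega}\{1-o_p(1)\}.$$

Combine this with (A9), recalling that $\|\Delta\|=O_p(\lambda_ns)$ and that $\varepsilon$ is arbitrary. We obtain
$$\omega(a-\lambda_ns/\omega)^2+\rho|v|^2=o_p(\lambda_n^2s^2),\qquad Q=\frac{n\lambda_n^2s^2}\omega\{1+o_p(1)\}.\tag{A14}$$
Part (i) now follows from (A4).

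*(ii) The threshold.* Sufficiency follows from (i) and Theorem 3(ii). For necessity, pass to a subsequence on which $s\log n\ge c\sqrt n$. Suppose that (5) holds for a possibly random $\hat\lambda$.

*Step 1: the tuning parameter must be small.* By (5), $J(\beta^\circ)-J\{\bar\beta(\hat\lambda)\}=o_p(s/\sqrt n)$. At $\lambda_\varepsilon=\varepsilon/(s\sqrt n)$, equations (A7) and (A14) give
$$J(\beta^\circ)-J\{\bar\beta(\lambda_\varepsilon)\}=\frac{\varepsilon s}{\omega\sqrt n}\{1+o_p(1)\},\qquad Q(\lambda_\varepsilon)\to\varepsilon^2/\omega .$$
As $\lambda$ increases, $J\{\bar\beta(\lambda)\}$ is nonincreasing and $Q(\lambda)$ is nondecreasing. So $P(\hat\lambda\le\lambda_\varepsilon)\to1$ for every $\varepsilon>0$. Hence $n\hat\lambda=o_p(\log n)$ and $Q(\hat\lambda)=o_p(1)$. The optimality conditions $|\tilde\beta_j\,\partial_jl_n(\hat\beta)|\le n\hat\lambda$ and (A10) now give
$$\max_{j>s}|\tilde\beta_j\,\partial_jl_n(\beta^\circ)|=o_p(\log n).\tag{A15}$$
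The next two steps contradict (A15).

*Step 2: the noise coefficients and scores are not jointly small.* Put
$$h=\Omega^{1/2}\tilde\beta^{(2)},\qquad y=X'r^\circ,\qquad\mathcal H=\sum_k\{\Lambda_k(\tilde\beta)^{1/2}-\Lambda_k(\beta^\circ)^{1/2}\}^2 .$$
By (A11), concavity of $l_n$ and (A12),
$$|h||y|\ge(\tilde\beta-\beta^\circ)'\nabla l_n(\beta^\circ)\ge l_n(\tilde\beta)-l_n(\beta^\circ)\ge\mathcal H .$$

Let $\theta\in\{-1,1\}^n$ hold the signs of $r^\circ$, and put $\nu=XX'\theta$. By Lemma 1(d), Pinsker's inequality and $B_1(\beta^\circ)\to0$, we have $\theta'r^\circ\ge cn$ with probability tending to 1. Given $r^\circ$ and $y$, the vector $X'\theta$ is Gaussian with mean $(\theta'r^\circ)y/|r^\circ|^2$. Also $|y|^2/|r^\circ|^2$ has the $\chi^2_q$ distribution. Since $X'r(\tilde\beta)=0$, with probability at least $1/2-o(1)$,
$$cnq\le(X'\theta)'y=\nu'\{\Lambda(\tilde\beta)-\Lambda(\beta^\circ)\}\le2\Big\{\mathcal H\sum_k\nu_k^2\Lambda_k(\beta^\circ)\Big\}^{1/2}+\mathcal H\max_k|\nu_k| .$$

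In terms of the rows $X_k$ of $X$, we have $\nu_k=\theta_k|X_k|^2+X_k'\sum_{k'\ne k}\theta_{k'}X_{k'}$. Given $Z^{(1)}$ and the outcomes, it follows that $E\nu_k^2\le3nq$ and $\max_k|\nu_k|=O_p\{(nq\log n)^{1/2}\}=o_p(n)$. Moreover $\sum_k\Lambda_k(\beta^\circ)\le n$. Dividing the last display by $nq$ gives
$$c\le O_p(1)(\mathcal H/q)^{1/2}+o_p(1)\,\mathcal H/q .$$
Thus, for a smaller $c$ and large $n$, $|h||y|\ge cq$ with probability at least $1/3$.

*Step 3: one coordinate is large in both.* Replacing $X$ by $XO$, with $O$ orthogonal, replaces $(h,y)$ by $(O'h,O'y)$. Given the two lengths and the cosine $\alpha$ of the angle between them, the pair is therefore uniformly oriented. Generate its orientation by orthonormalizing independent standard Gaussian vectors $N,N^*\in\mathbb R^q$, and put
$$U=\Omega^{-1/2}N,\qquad U^*=\Omega^{1/2}\{\alpha N+(1-\alpha^2)^{1/2}N^*\}.$$
The quantities $|N|^2/q-1$, $|N^*|^2/q-1$ and $N'N^*/q$ are all $O_p(q^{-1/2})$. Hence, uniformly in $j\le q$,
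$$\tilde\beta_{s+j}=|h|q^{-1/2}\{U_j+o_p(1)\},\qquad\partial_{s+j}l_n(\beta^\circ)=|y|q^{-1/2}\{U_j^*+o_p(1)\}.$$

Let $f(x)=\min\{1,(|x|-c_1\sqrt{\log q})_+\}$ and $F=\sum_jf(U_j)f(U_j^*)$. For a centred Gaussian pair, Šidák's (1967) inequality states that
$$P(|U_j|>x,\ |U_j^*|>x)\ge P(|U_j|>x)\,P(|U_j^*|>x).$$
Both variances are at least $\kappa$, so $EF\ge q^{3/4}$ for small $c_1$ and large $q$. The Gaussian Poincaré inequality gives $\operatorname{var}F\le Cq$. Both bounds are uniform in $\alpha$. Hence $P(F>0)\to1$, and on this event some $j$ has both $|U_j|$ and $|U_j^*|$ above $c_1\sqrt{\log q}$.

By Step 2 and $q\ge n^\kappa$, for large $n$ we have $\max_{j>s}|\tilde\beta_j\,\partial_jl_n(\beta^\circ)|\ge c\log n$ with probability at least $1/4$. This contradicts (A15). ∎

## References

Andersen, P. K. & Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100–20.

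Bradic, J., Fan, J. & Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39**, 3092–120.

Cai, J., Fan, J., Li, R. & Zhou, H. (2005). Variable selection for multivariate failure time data. *Biometrika* **92**, 303–16.

Chardon, H., Lerasle, M. & Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Statist. Soc. B* **34**, 187–220.

Efron, B. (1977). The efficiency of Cox's likelihood function for censored data. *J. Am. Statist. Assoc.* **72**, 557–65.

Fan, J. & Li, R. (2002). Variable selection for Cox's proportional hazards model and frailty model. *Ann. Statist.* **30**, 74–99.

Huang, J., Sun, T., Ying, Z., Yu, Y. & Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41**, 1142–65.

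Kuchelmeister, F. & van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. *Sankhyā A*.

Oakes, D. (1977). The asymptotic information in censored survival data. *Biometrika* **64**, 441–8.

Redheffer, R. (1967). Recurrent inequalities. *Proc. London Math. Soc.* (3) **17**, 683–99.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Am. Statist. Assoc.* **62**, 626–33.

Tibshirani, R. (1997). The lasso method for variable selection in the Cox model. *Statist. Med.* **16**, 385–95.

Zhang, H. H. & Lu, W. (2007). Adaptive Lasso for Cox's proportional hazards model. *Biometrika* **94**, 691–703.

Zhang, X., Zhou, H. & Ye, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Am. Statist. Assoc.* **101**, 1418–29.
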